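# A WAY OUT OF THE PITFALL IN BLIND DECONVOLUTION WITH SPARSE FILTERS AND BERNOULLI–GAUSSIAN SOURCES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Standard sparse cost functions for blind deconvolution have trivial global minima. We give costs whose global minima are correct, for circular convolution of size $n$ and a Bernoulli–Gaussian source of any fixed density below one. Suppose that the $\ell^1$ norm of the source is minimized over $k$-sparse filters whose convolution operator has determinant $\pm1$. For $k\lesssim n/\log^5n$ and noiseless data, with high probability every global minimum recovers the source with relative error $O(k\log^2n/n)$, up to scale and shift. A second minimization among the near-minimizers gives exact recovery. Both results hold simultaneously for all invertible $k$-sparse filters, whatever their support, coherence and condition number. Conversely, among shift-invariant normalizations of invertible one-dimensional filters, only the determinant keeps the true pair asymptotically optimal for all filters and densities. Every such norm fails at every density, and the $\ell^1/\ell^2$ prior has a pitfall of its own. We do not provide an efficient algorithm.

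***Index Terms*—** blind deconvolution, sparsity, global minima, Mahler measure, exact recovery

## 1. INTRODUCTION

Blind deconvolution asks for a filter $a$ and a source $s$, given only $x=a*s$. A common approach is to minimize a cost that promotes the sparsity of $s$ and fixes the scale of $a$. Following Levin et al. [2], Benichoux, Vincent and Gribonval [1] showed that a large family of such costs is flawed. If $a$ is normalized in $\ell^1$ and $s$ is penalized by a shift-invariant seminorm, a Dirac filter is always optimal. They called for costs whose minima come with guarantees, and singled out the $\ell^1/\ell^2$ prior of [3] as a candidate.

Much later work normalizes $a$ by another norm, usually $\ell^2$ [4–7]. Kuo, Zhang, Lau and Wright [7] obtain exact recovery in polynomial time for a filter of length $k$ and small shift coherence $\mu$. They need a source density of order at most $1/(k\sqrt\mu+\sqrt k)$ and a signal length polynomial in $k$. Sun and Donoho [8] treat constant densities by convex programming, given an initial guess of the filter and a short exact or approximate inverse. Minimum entropy deconvolution [9] is justified in the limit of infinitely many samples. Optimal identifiability results [10, 11] concern generic dictionaries, which are not shift-invariant, while sparsity in the standard basis admits unidentifiable pairs [12]. To our knowledge, no published cost is known to have correct global minima for all invertible sparse filters at a nearly optimal sample size.

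We obtain such a guarantee by normalizing the determinant of the filter and then refining the result by a second minimization. The filter may have nearly linearly many taps at unknown positions, and may even be chosen after seeing the source. We also prove that the determinant is forced, in the sense of Proposition 1 below, and that neither a norm on the filter nor the $\ell^1/\ell^2$ prior can replace it.

The determinant itself is an old idea. It is the Jacobian in likelihood methods for deconvolution [13, 14]. Hu and Huang [15] proved global identifiability with it in complete dictionary learning, and Poe et al. [16] did so for fully observed linear systems. There the candidate sources range over a linear space of small dimension. Here they depend rationally on the filter, and a nearly singular filter can amplify a few frequencies without bound. Controlling these frequencies is the main part of the proof.

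Section 2 introduces the model and the costs. Section 3 states the results on global minima, and Section 4 treats exact recovery. Section 5 concludes. All proofs are in the appendix.

## 2. REGULARIZATION AND NORMALIZATION

Signals are real functions on a finite abelian group $G$ of order $n\ge2$. This covers circular convolution in any dimension. We write $\delta_d$ for the Dirac pulse at $d$, and $\hat v(\omega)=\sum_tv(t)\overline{\omega(t)}$ for the Fourier transform. A filter is *invertible* if its transform has no zero. The observation is

$$x=a_0*y,\qquad y=s_0+w. \tag{1}$$

The filter $a_0$ is invertible and has $\|a_0\|_0\le k$ nonzero entries. The source $s_0$ is Bernoulli–Gaussian of density $\theta\in(0,1)$: its entries are independent, standard normal with probability $\theta$, and zero otherwise. The fixed vector $w$ models imperfect sparsity. By conditioning, it also covers independent measurement noise $a_0*w$ for a given $a_0$.

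Given a homogeneous function $N$ of the filter, consider

$$\min_{a,s}\ \|s\|_1\quad\text{s.t.}\quad a*s=x,\quad\|a\|_0\le k,\quad N(a)=1. \tag{$P_N$}$$

Up to scaling, this is the minimization of $N(a)\|s\|_1$. The pitfall of [1] applies to $N=\|\cdot\|_1$. We use instead

$$M(a)=\prod_\omega|\hat a(\omega)|^{1/n}=|\det C_a|^{1/n}, \tag{2}$$

where $C_a$ is the matrix of convolution by $a$.

Since $M(a)M(s)=M(x)$, problem $(P_M)$ amounts to minimizing the scale- and shift-invariant prior $\|s\|_1/M(s)$. This is the $\ell^1/\ell^2$ prior with the quadratic mean of $|\hat s|$ replaced by its geometric mean.

To compare normalizations, let $\mathcal A$ be the set of finitely supported real filters on $\mathbb Z$ whose transfer function has no zero on the unit circle. These are invertible on every $\mathbb Z_n$. As $n\to\infty$, (2) converges to the Mahler measure

$$M_\infty(a)=\exp\Big(\frac1{2\pi}\int_0^{2\pi}\log|\hat a|\Big).$$

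**Definition 1** *A normalization is a shift-invariant function $N:\mathcal A\to(0,\infty)$ with $N(\lambda a)=|\lambda|N(a)$ for $\lambda\ne0$. It fails at density $\theta$ if there are $a_0,a\in\mathcal A$ and $\eta>0$ such that the solution of $a*s=a_0*s_0$ on $\mathbb Z_n$ satisfies*

$$N(a)\|s\|_1\le(1-\eta)N(a_0)\|s_0\|_1$$

*with probability tending to one as $n\to\infty$.*

## 3. GLOBAL MINIMA

### 3.1. Main result

**Theorem 1** *For every $\theta\in(0,1)$ there are $c,C>0$ with the following property. Assume that*

$$k\log^5n\le cn,\qquad\|\hat w\|_\infty\le c\sqrt n, \tag{3}$$

*and put $\Delta=C(k\log^2n+\|w\|_1)/n$. With probability at least $1-1/n$, the following holds for all $k$-sparse $a_0$ with $M(a_0)=1$ simultaneously.*

*The minimum of $(P_M)$ is attained and is at least $(1-\Delta)\|y\|_1$. Every global minimum $(a,s)$ satisfies, after opposite scalings and shifts of $a$ and $s$,*

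$$\|s-s_0\|_1\le\Delta\|s_0\|_1,\qquad\frac1n\sum_{\omega\notin J}\Big|\frac{\hat a_0(\omega)}{\hat a(\omega)}-1\Big|^2\le\Delta^2, \tag{4}$$

*for some set $J$ of at most $Ck\log n$ frequencies.*

Remarks:

- The condition $M(a_0)=1$ only fixes the scale of an invertible filter. The constants depend neither on $a_0$ nor on $G$.
- The range of $k$ is optimal up to the logarithmic factor. Take $a_0=\delta_0$, $w=0$ and $k\ge\|s_0\|_0\approx\theta n$. Exchanging filter and source then gives a global minimum, because $\|s\|_1\ge M(s)$ with equality for a Dirac pulse.
- For measurement noise, (3) requires the noise to be small relative to the filter response at every frequency.

### 3.2. Pitfalls of the other choices

**Proposition 1** *The normalization $M_\infty$ fails at no density. Every normalization that is not a constant multiple of $M_\infty$ fails at all densities sufficiently close to one.*

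For norms, no restriction on the density is needed.

**Proposition 2** *Every shift-invariant norm on finitely supported filters fails at every density $\theta\in(0,1)$, already for filters of length $O(\theta^{-1}\log(2/\theta))$.*

The $\ell^1/\ell^2$ prior is defeated by sources that do not depend on the data. Below, $s$ is the quantity assumed to be sparse. As in problem (P3) of [1], no sign constraint is put on the filter.

**Proposition 3** *Let $G=\mathbb Z_n$, let $k\le n$ be even, and let $x$ be invertible. There are factorizations $x=a*s$, with $a$ supported on $\{0,\dots,k-1\}$, along which $s/\|s\|_1$ converges to a Fejér kernel $v$ depending only on $n$ and $k$. It satisfies $\|v\|_1/\|v\|_2\le\sqrt{3n/k}$.*

The true source has $\|s_0\|_1/\|s_0\|_2\sim\sqrt{2\theta n/\pi}$. For every invertible filter it is therefore beaten by a constant factor once $k\ge5/\theta$, with probability tending to one. This does not contradict [9], since here the competing filter varies with $n$.

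## 4. LOCAL ANALYSIS AND EXACT RECOVERY

The term $k\log^2n/n$ in Theorem 1 comes from the few frequencies at which a competitor can change the determinant cheaply. Near the true pair, we remove it by measuring the scale of the source in the time domain.

Fix a small $\kappa>0$ and put $\tau=\kappa^3$. Let $\psi$ be the even function with

$$\psi(0)=0,\qquad\psi'(z)=\min\{z/\tau,\ 1,\ (2-z)_+\}\quad(z\ge0).$$

This is a loss of Hampel's type [17]. Put $\Psi(v)=\sum_t\psi(v(t))$ and define the robust scale

$$D(v)=\inf\{z>0:\Psi(v/z)\le\kappa n\}.$$

With $m_*$ the minimum of $(P_M)$, consider

$$\min_{a,s}\ \frac{\|s\|_1}{D(s)}\quad\text{s.t.}\quad(a,s)\text{ is feasible for }(P_M),\quad\|s\|_1\le(1+\varepsilon)m_*. \tag{$P_D$}$$

The cost is $+\infty$ if $D(s)=0$.

**Theorem 2** *For every $\theta\in(0,1)$ there are $\kappa,\varepsilon,c,C>0$ such that, under (3), the following holds with probability at least $1-1/n$ for all $k$-sparse $a_0$ with $M(a_0)=1$ simultaneously.*

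*The pair $(a_0,y)$ is feasible for $(P_D)$, and every feasible pair of no greater cost satisfies (4) with $\Delta=C\|w\|_1/n$. In particular, if $w=0$, the global minima of $(P_D)$ are exactly*

$$\pm(\delta_{-d}*a_0,\ \delta_d*s_0),\qquad d\in G.$$

## 5. CONCLUSION

For Bernoulli–Gaussian sources, the pitfall of [1] can be avoided while keeping sparse, shift-invariant priors. The determinant locates the true pair, and a second minimization recovers it exactly from noiseless data. This works for every invertible filter with up to $cn/\log^5n$ taps.

These results concern the costs and not their efficient minimization. The constants, including the two parameters of $(P_D)$, depend on the density and have not been optimized. Efficient algorithms in this range of $k$, and the multichannel multisource case raised in [1], are not treated here.

## Appendix

### Conventions and tools

Until the end of the proof of Theorem 2, we write $s$ for $s_0$ and $T$ for its support. Put $\beta=\theta(1-\theta)$. Let $\gamma$ be standard normal and $\gamma_1=\mathbb E|\gamma|=\sqrt{2/\pi}$. For small $\kappa$, define $\alpha>0$ by $\theta\,\mathbb E\psi(\alpha\gamma)=\kappa$. The symbol $\zeta$ stands for either of the odd functions $\operatorname{sgn}$ and $\psi'(\alpha\,\cdot)$, both bounded by one.

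Constants are chosen in this order: $K$ in Lemma 3, which depends only on $\theta$; then $\kappa$; then $\varepsilon$; then $R$ in Lemma 1; then $C$; and finally $c\le\varepsilon$. Taking $c$ small forces $n$ to be large.

We use Gaussian concentration, symmetrization, contraction and Dudley's bound [19], together with four further results.

- **Anderson [18].** If $Z$ is a centered Gaussian vector, $Z'$ is independent of $Z$, and $\|\cdot\|$ is a seminorm, then $\mathbb P(\|Z+Z'\|\le z)\le\mathbb P(\|Z\|\le z)$.
- **Hanson–Wright [20].** If $\xi$ has independent uniform signs and $A$ has zero diagonal, then $|\xi^\top A\xi|=O(\sqrt m\|A\|_F+m\|A\|)$ with probability at least $1-2e^{-m}$.
- **Functional Hoeffding [19, Thm. 3.26].** Let $Z=\sup_e\sum_tX_{t,e}$, where the families $(X_{t,e})_e$ are independent and $X_{t,e}$ lies in an interval of length $l_{t,e}$. Then $\mathbb P(Z\ge\mathbb EZ+z)\le\exp\big(-z^2/(4\sup_e\sum_tl_{t,e}^2)\big)$.
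- **Sign patterns [21].** A family of $p\ge v$ real polynomials of degree at most two in $v$ variables takes at most $(O(p))^v$ sign vectors in $\{-,0,+\}^p$.

With probability $1-o(1/n)$,

$$\begin{gathered}\big||T|-\theta n\big|\le\varepsilon n,\qquad\big|\|s\|_1-\gamma_1|T|\big|\le\varepsilon n,\qquad\|s\|_2\le\sqrt n,\qquad\|s\|_\infty\le3\sqrt{\log n},\\ \min_{d\ne0}|(T+d)\setminus T|\ge\beta n/2,\qquad\min_\omega|\hat y(\omega)|\ge n^{-2}.\end{gathered}\tag{5}$$

The first line consists of standard tail bounds. The fifth bound follows from bounded differences, the mean being $\beta n$. For the last one, condition on $T$. The real or imaginary part of $\hat y(\omega)$ is Gaussian with variance at least $|T|/2$, so each frequency fails with probability $O(n^{-5/2})$.

From (5) and (3), all filters $h,f$ satisfy

$$\|\hat h\|_\infty\le n^2\|h*y\|_1,\qquad\|f*w\|_1\le\sqrt n\,\|\hat w\|_\infty\|f\|_2\le cn\|f\|_2. \tag{6}$$

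In particular $\|w\|_1\le cn$.

### Removing the large frequencies

Let $\mathcal G$ be the set of filters $a^{-1}*a'$, where $a$ is invertible and $a,a'$ are $2k$-sparse.

**Lemma 1** *There is $R=R(\theta,\varepsilon)$ such that the following holds with probability $1-o(1/n)$. Each $h\in\mathcal G$ has a conjugation-invariant set $J$ of at most $q:=Rk\log n$ frequencies with the properties below. Here $\hat f=\hat h1_{J^c}$, $f_d=f-f(d)\delta_d$, $U=\|h*y\|_1$, and $f^2$ is the entrywise square.*

(a) $n\|f\|_2\le6U/\theta$.

(b) $\|(h*y)1_W\|_1\ge\gamma_1\sum_{t\in W}\sqrt{(f^2*1_T)(t)}-\varepsilon U$ *for $W=G$ and $W=T^c$.*

(c) $\sqrt n\,\|f_d*s\|_2\le n\|f_d\|_2+\varepsilon U$ *for all $d\in G$.*

(d) $|\langle\zeta(s),f_0*s\rangle|\le\varepsilon U$.

*Proof.* **Step 1: a net.** The case $h=0$ is trivial, so by homogeneity assume $\|\hat h\|_\infty=1$. Fix the supports of $a$ and $a'$, in at most $n^{4k}$ ways. Consider the quadratic polynomials

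$$\operatorname{Re}\big(\hat a'(\omega)\overline{\hat a(\omega)}\big)-jn^{-10}|\hat a(\omega)|^2,$$

for all $\omega$ and integers $|j|\le n^{10}$, and the same polynomials with $\operatorname{Im}$. They have at most $4k$ variables. Their signs determine $\hat h$ within $2n^{-10}$ in supremum norm. Choosing one filter per sign vector gives a deterministic net of size at most $e^H$, where $H$ is an absolute multiple of $k\log n$ and $H\ge10\log n$.

Put $m=\lceil400H/\theta^2\rceil$. Fix $h$ in the net, and let $\eta_1\ge\dots\ge\eta_n$ be the moduli of $\hat h$. If $\eta_m=0$, take $J=\operatorname{supp}\hat h$. Then $f=0$ and (a)–(d) hold without error terms. Assume from now on that $\lambda:=\eta_m>0$.

**Step 2: a lower bound on $U$.** Condition on $T$, with $|T|\ge\theta n/2$. Write $s=P\Gamma$, where $P$ is the coordinate projection on $T$ and $\Gamma$ is a standard Gaussian vector. Put

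$$F(z)=\frac{\lambda^2z}{\lambda^2+z},\qquad\Sigma=C_hPC_h^\top,\qquad\sigma^2=\frac1n\sum_iF(\eta_i^2)\ge\frac{\lambda^2m}{2n}.$$

The function $F$ is operator monotone and $\Sigma\preceq C_hC_h^\top$. Hence every diagonal entry of $F(\Sigma)$ is at most $\sigma^2$, the common diagonal entry of $F(C_hC_h^\top)$.

The function $F$ is also concave. Jensen's inequality, applied in an eigenbasis of the compression of $C_h^\top C_h$ to $\mathbb R^T$, gives

$$\operatorname{tr}F(\Sigma)=\operatorname{tr}F(PC_h^\top C_hP)\ge\operatorname{tr}\big(PF(C_h^\top C_h)\big)=|T|\sigma^2.$$

Thus a centered Gaussian vector $Z$ of covariance $F(\Sigma)$ satisfies

$$\mathbb E\|Z\|_1=\gamma_1\sum_t\sqrt{F(\Sigma)_{tt}}\ge\gamma_1\operatorname{tr}F(\Sigma)/\sigma\ge\gamma_1\theta n\sigma/2.$$

Since $F(\Sigma)\preceq\lambda^2I$, the variable $\|Z\|_1$ is a $\lambda\sqrt n$-Lipschitz function of a standard Gaussian vector. It is below $\theta n\sigma/4$ with probability at most $e^{-\theta^2m/200}\le e^{-2H}$.

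Since $F(\Sigma)\preceq\Sigma$, the vector $h*y$ has the law of $Z$ plus an independent vector. By Anderson's inequality, except with probability $e^{-2H}$,

$$U\ge\theta n\sigma/4. \tag{7}$$

**Step 3: the choice of $J$.** Let $R'$ be a large integer. For $c$ small we have $R'm\le n$. Since $z\le2F(z)$ on $[0,\lambda^2]$, we have $\sum_{j\ge m}\eta_j^2\le2n\sigma^2$. Also $\sum_{j=m}^{R'm}1/j\ge\log R'$. So some $j\in[m,R'm]$ satisfies

$$E:=\eta_j\sqrt{nj}\le n\sigma\sqrt{2/\log R'}. \tag{8}$$

Take $J=\{\omega:|\hat h(\omega)|>\eta_j\}$. Then $|J|<j$, $\|\hat f\|_\infty\le\eta_j$ and $\|f\|_2\le\sqrt2\sigma$. With (7), this gives (a) with constant $4\sqrt2$.

**Step 4: (b)–(d) with error $O(E)$.** Let $Q$ be the orthogonal projection on the real signals supported on $T$ whose transform vanishes on $J$. Then $C_hQ=C_fQ$, and $P-Q$ is a projection of rank at most $|J|$.

Row $t$ of $C_fP$ has norm $\sqrt{(f^2*1_T)(t)}$. The row norms of $C_f(P-Q)$ sum to at most $\sqrt n\|C_f(P-Q)\|_F\le E$. Hence

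$$\mathbb E\|(C_fQ\Gamma)1_W\|_1\ge\gamma_1\sum_{t\in W}\sqrt{(f^2*1_T)(t)}-E.$$

This norm is $\eta_j\sqrt n$-Lipschitz in $\Gamma$, and $h*y-C_fQ\Gamma$ is independent of $Q\Gamma$. Concentration and Anderson's inequality give (b) with error $3E$, except with probability $e^{-m}$ for each $W$.

The variable $\|f_d*s\|_2$ has mean at most $\sqrt n\|f_d\|_2$ and is $2\eta_j$-Lipschitz. This gives (c) with error $3E$, except with probability $ne^{-m}$.

For (d), condition on the moduli of the entries of $s$, subject to the norm bounds in (5). The inner product is a quadratic form in their signs, with matrix

$$A_{tt'}=\zeta(|s(t)|)\,f_0(t-t')\,|s(t')|.$$

Its diagonal is zero, $\|A\|_F\le\eta_j\sqrt n$, and $\|A\|\le6\eta_j\sqrt{\log n}$. Since $m\log n\le n$, Hanson–Wright gives (d) with error $O(E)$, except with probability $2e^{-m}$ for each $\zeta$.

**Step 5: all filters.** By (7) and (8), we can choose $R'=R'(\theta,\varepsilon)$ so that all these errors are at most $\varepsilon U/2$. The union bound over the net costs $o(1/n)$.

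For a general $h$ with $\|\hat h\|_\infty=1$, use the set $J$ of its representative. Both sides of (a)–(d) change by $O(n^{-8})$, while $U\ge n^{-2}$ by (6). The remaining slack absorbs this change. □

### Signals with few frequencies

Let $\mathcal E$ be the set of real signals with at most $q$ nonzero Fourier coefficients. The entropy estimate below combines Maurey's method, as used in [22], with an iteration in the spirit of [23]. Related sampling theorems appear in [24].

**Lemma 2** *Fix a measurable function $\chi(z,p)$ that is $L$-Lipschitz in $p$ and vanishes at $p=0$. For $c$ small, with probability $1-o(1/n)$,*

$$\Big|\sum_t\big[\chi(s(t),e(t))-\mathbb E\chi(s(t),e(t))\big]\Big|\le\varepsilon\|e\|_1$$

*for all $e\in\mathcal E$ with $1/n\le\|e\|_1\le n$. The expectation is taken with $e$ fixed.*

*Proof.* Put $\nu=q/n$ and $B=\{e\in\mathcal E:\|e\|_1\le1\}$. Fourier inversion gives $\|e\|_\infty\le\nu$ on $B$, hence also $\|e\|_2^2\le\nu$. Let $\mathcal N(\rho)$ be the least number of sets of $\ell^\infty$ diameter at most $\rho$ that partition $B$. Then $\mathcal N(2\nu)=1$.

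Take $\rho\le2\nu$ and fix a point $e_0$ in one such set. For $e$ in the same set, $v=e-e_0$ has at most $2q$ frequencies and $\|v\|_2^2\le2\rho$. Therefore $n^{-1}\|\hat v\|_1\le2\sqrt{\nu\rho}$. So $v$ lies in $4\sqrt{\nu\rho}$ times the convex hull of the signed real and imaginary parts of the characters.

Sample from this convex combination. By Hoeffding's inequality, some average of $O(\nu\log n/\rho)$ terms is within $\rho/4$ of $v$ in $\ell^\infty$. Counting these averages gives

$$\log\mathcal N(\rho/2)\le\log\mathcal N(\rho)+O(\nu\log^2n/\rho).$$

Summing over dyadic scales yields $\log\mathcal N(\rho)=O(\nu\log^2n/\rho)$.

Each set has $\ell^2$ diameter at most $\sqrt{2\rho}$, so the $\ell^2$ entropy of $B$ at radius $r$ is $O(\nu\log^2n/r^2)$. For independent signs $\xi$, Dudley's bound truncated at $r=1/n$ gives

$$\mathbb E\sup_{e\in B}|\langle\xi,e\rangle|=O(\sqrt\nu\log^2n).$$

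By symmetrization and contraction, the supremum over $\rho B$ of the quantity in the lemma has mean $O(L\rho\sqrt\nu\log^2n)$. Since $\nu\le Rc/\log^4n$, this is at most $\varepsilon\rho/4$ for $c$ small. By functional Hoeffding, the supremum exceeds $\varepsilon\rho/2$ with probability at most $2\exp(-\varepsilon^2/(256L^2\nu))$. A union bound over dyadic $\rho\in[1/n,2n]$ finishes the proof. □

Apply the lemma to $\chi=\zeta(z)p$ and $\chi=|p|1_{z=0}$. By homogeneity, all $e\in\mathcal E$ satisfy

$$|\langle\zeta(s),e\rangle|\le\varepsilon\|e\|_1,\qquad\|e1_{T^c}\|_1\ge(1-\theta-\varepsilon)\|e\|_1. \tag{9}$$

We will also use the convexity inequality

$$\|s+u\|_1-\|s\|_1\ge\langle\operatorname{sgn}s,u\rangle+\|u1_{T^c}\|_1. \tag{10}$$

### The structure of near-minimizers

Work on the event where (5), (9) and Lemma 1 hold. It does not depend on $a_0$. Since $x$ is invertible, every feasible $a$ is invertible, and its source is $g*y$ with $g=a^{-1}*a_0$.

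**Lemma 3** *There is $K=K(\theta)\ge1$ such that the following holds for all sufficiently small $\varepsilon$. Let $a$ be feasible for $(P_M)$, with $\|g*y\|_1\le(1+\varepsilon)\|y\|_1$. After scaling and shifting $g$, the signal $u=g*y-y$ and its norm $V=\|u\|_1$ satisfy*

$$V\le K\sqrt\varepsilon\,n,\qquad\|u1_{T^c}\|_1\ge V/K. \tag{11}$$

*Moreover $u=b+e+r$ with $e\in\mathcal E$ and*

$$\|e\|_1+\sqrt n\|b\|_2\le KV,\qquad\|r\|_1+|\langle\zeta(s),b\rangle|\le K\varepsilon V. \tag{12}$$

*Finally, for some set $J$ with $|J|\le q$,*

$$\sum_{\omega\notin J}|\hat g(\omega)-1|^2\le KV^2/n,\qquad n\log M(g)\le K(q\log n+\sqrt\varepsilon\,V). \tag{13}$$

*Proof.* Implied constants in this proof depend only on $\theta$.

**Step 1: localization.** Initially $M(g)=1$ and $U=\|g*y\|_1\le\gamma_1|T|+O(\varepsilon n)\le n$. Apply Lemma 1 to $g$. By (6), $|\hat g|\le n^3$ on $J$. The arithmetic–geometric mean inequality outside $J$ gives

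$$0=\sum_\omega\log|\hat g(\omega)|\le3q\log n+\frac{n-|J|}2\log\frac{n\|f\|_2^2}{n-|J|}.$$

Hence $\|f\|_2\ge1-\varepsilon$ for $c$ small.

Put $p=f^2/\|f\|_2^2$ and $v=p*1_T$, and let $d$ maximize $p$. Then $0\le v\le1$ and $\sum v=|T|$. By (5),

$$\sum_tv(t)(1-v(t))=\sum_{i,j}p(i)p(j)\,|(T+i)\setminus(T+j)|\ge\frac{\beta n}2(1-p(d)).$$

Since $\sqrt v\ge v+v(1-v)/2$, property (b) with $W=G$ yields

$$\|f\|_2\Big(1+\frac\beta4(1-p(d))\Big)\le1+O(\varepsilon).$$

It follows that $|f(d)|=1+O(\varepsilon)$ and $\|f_d\|_2=O(\sqrt\varepsilon)$.

Shift $g$ and $f$ by $-d$ and adjust their sign. By (c) and (6), the signal $e'=(g-f)*y\in\mathcal E$ satisfies $\|g*y-s-e'\|_1=O(\sqrt\varepsilon n)$. Thus $\|s+e'\|_1\le\|s\|_1+O(\sqrt\varepsilon n)$. Now (9) and (10) give $\|e'\|_1=O(\sqrt\varepsilon n)$, so

$$\|g*y-y\|_1=O(\sqrt\varepsilon n).$$

**Step 2: mass outside the support.** Choose $z\in\mathbb R$ minimizing $\|g*y-zy\|_1$. Then $z=1+O(\sqrt\varepsilon)$. The filter $h=g/z-\delta_0$ belongs to $\mathcal G$. If $h=0$, the lemma holds with $V=0$.

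Otherwise apply Lemma 1 to $h$, and let $J,f,U$ now refer to $h$. We have $U=O(\sqrt\varepsilon n)$ and $|f(0)|\le\|f\|_2=O(U/n)$. Put

$$u'=h*y-f(0)y=f_0*y+e'',\qquad e''=(h-f)*y\in\mathcal E.$$

The choice of $z$ gives $\|u'\|_1\ge U$, and (a) gives $\|u'\|_1=O(U)$.

We bound $X=\|u'1_{T^c}\|_1$ in two ways. For $t\notin T$ we have $(f^2*1_T)(t)=(f_0^2*1_T)(t)\le\|f_0\|_2^2$. By (5), these numbers sum over $T^c$ to at least $\beta n\|f_0\|_2^2/2$. So (b) and (6) give

$$X\ge\tfrac\beta3\,n\|f_0\|_2-O(\varepsilon U).$$

On the other hand, (c) and (6) give $\|f_0*y\|_1\le2n\|f_0\|_2+\varepsilon U$. Applying (9) to $e''$,

$$X\ge\tfrac{1-\theta}2\|e''\|_1-\|f_0*y\|_1\ge\tfrac{1-\theta}2U-4n\|f_0\|_2-2\varepsilon U.$$

Add $12/\beta$ times the first bound to the second. For small $\varepsilon$, this gives $U=O(X)$.

**Step 3: rescaling.** Replace $g$ by $(\delta_0+h)/(1+f(0))$. Then $u=u'/(1+f(0))$, and $V$ is comparable to $U$. This proves (11). Take

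$$(b,e,r)=\frac{(f_0*s,\ e'',\ f_0*w)}{1+f(0)}.$$

Properties (a), (c), (d) and (6) give (12).

Outside $J$ we have $\hat g-1=\hat f_0/(1+f(0))$, so Parseval's identity and (a) give the first part of (13). Since $\sum_\omega\hat f_0(\omega)=0$ and $\hat f_0=-f(0)$ on $J$, we also have $\sum_{\omega\notin J}(\hat g(\omega)-1)=O(q)$. Use $\log|1+\xi|\le\operatorname{Re}\xi+|\xi|^2/2$ outside $J$, and $|\hat g|\le n^3$ on $J$. This gives $n\log M(g)\le O(q\log n+V^2/n)$, and the second part of (13) follows from (11). □

### Proof of Theorem 1

The pair $(a_0,y)$ is feasible. On a sublevel set of $(P_M)$, the Fourier coefficients of the source are bounded and the product of their moduli is a positive constant. They are therefore bounded away from zero. So the sublevel set is compact and the minimum is attained.

Apply Lemma 3 to a global minimum. After the rescaling,

$$m_*=\|y+u\|_1/M(g)\le\|y\|_1.$$

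By (9)–(12), for small $\varepsilon$,

$$\|y+u\|_1-\|y\|_1\ge\|s+u\|_1-\|s\|_1-2\|w\|_1\ge\frac V{2K}-2\|w\|_1.$$

By (13) and $\|y\|_1\le n$, the left side is at most

$$(M(g)-1)\|y\|_1\le2K(q\log n+\sqrt\varepsilon\,V).$$

For small $\varepsilon$ we obtain $V=O(q\log n+\|w\|_1)$. Since $q=Rk\log n$ and $\|s\|_1$ is of order $n$, this and (13) prove (4). They also give $m_*\ge(\|y\|_1-V)/M(g)\ge(1-\Delta)\|y\|_1$. □

### Proof of Theorem 2

For $c$ small, Theorem 1 shows that $(a_0,y)$ is feasible for $(P_D)$. Lemma 3 applies to every feasible pair. The cost is invariant under scaling and shifts, so it suffices to prove

$$\frac{\|y+u\|_1}{D(y+u)}-\frac{\|y\|_1}{D(y)}\ge c'V-C'\|w\|_1 \tag{14}$$

with $c',C'>0$ depending only on $\theta$. Indeed, a pair of no greater cost than $(a_0,y)$ then has $V=O(\|w\|_1)$, which gives (4). If $w=0$, then $V=0$, and the constraint $M(a)=1$ forces the scale factor to be $\pm1$.

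**Step 1: a Lagrangian.** Put

$$\mu=\frac{\gamma_1}{\mathbb E[\gamma\psi'(\alpha\gamma)]}\ge1,\qquad\phi(z)=|z|-\mu\psi(z),\qquad\Lambda(v)=\sum_t\phi(v(t)).$$

We have $\psi(z)\le|z|$ everywhere, and $\psi(z)\ge|z|/2$ for $\tau\le|z|\le1$. Since $\mathbb P(1\le|\gamma|\le2)>1/4$, it follows that $\kappa\le\alpha\le10\kappa/\theta$ for small $\kappa$. As $\psi'=1$ on $[\tau,1]$,

$$1-\frac1\mu\le\big(1-e^{-\tau^2/(2\alpha^2)}\big)+e^{-1/(2\alpha^2)}\le\kappa^4$$

for small $\kappa$. Hence $\mu-1\le2\kappa\tau$.

The function $|z|-\psi(z)$ is nondecreasing in $|z|$ and is at least $\tau|z|/4$. By Anderson's inequality, its expectation under a centered Gaussian law does not decrease when that law is translated. Since $\psi$ is 1-Lipschitz,

$$\phi(z)\ge(\tfrac14-2\kappa)\tau|z|,\qquad\mathbb E\phi(\alpha(\gamma+p))-\mathbb E\phi(\alpha\gamma)\ge-2\kappa\tau\alpha|p|. \tag{15}$$

Fix such a $\kappa$, with $\kappa\le1/(32K^2)$. Implied constants may now depend on $\theta$ and $\kappa$, but not on $\varepsilon$.

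We add the following events, each of probability $1-o(1/n)$:

- the conclusion of Lemma 2 for $\chi(z,p)=1_{z\ne0}\,[\phi(\alpha(z+p))-\phi(\alpha z)]$;
- $\Psi(\alpha s)$ and $\langle s,\psi'(\alpha s)\rangle$ are within $\varepsilon n$ of their means;
- at most $\rho n$ points of $T$ have $|s(t)|\le\rho$, where $\rho=\varepsilon^{1/4}$.

**Step 2: growth at the scale $\alpha$.** We estimate $\Lambda(\alpha(s+u))-\Lambda(\alpha s)$. By (11) and (15), the points outside $T$ contribute at least $3\alpha\tau V/(16K)$. On $T$ we add $e$, $b$ and $r$ in turn.

By (11) and (12), $\|e\|_1\le n$. If $\|e\|_1\ge1/n$, Lemma 2 and (15) show that adding $e$ contributes at least

$$-(2\kappa\tau\alpha+\varepsilon)\|e\|_1\ge-\frac{\alpha\tau V}{16K}-O(\varepsilon V).$$

If $\|e\|_1<1/n$, use the convexity of $|\cdot|$ and the Lipschitz continuity of $\psi'$. The contribution is then at least

$$\alpha\langle\operatorname{sgn}s-\mu\psi'(\alpha s),e\rangle-O(\|e\|_2^2),$$

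which is at least $-O(\varepsilon V)$ by (9).

Next we add $b$. Let $S$ be the set of $t\in T$ with $|s(t)|\le\rho$ or $|e(t)|+|b(t)|\ge\rho$. By (11) and (12), $|S|=O(\rho n)$. The derivative $\phi'$ is bounded, and is Lipschitz on each open half-line. Therefore

$$\big|\phi(\alpha(s+e+b))-\phi(\alpha(s+e))-\alpha\phi'(\alpha s)b\big|$$

is pointwise $O(\rho|b|)$ on $T\setminus S$ and $O(|b|)$ on $S$. By Cauchy–Schwarz and (12), its sum over $T$ is $O(\sqrt\rho\,V)$. The linear terms $\alpha\phi'(\alpha s)b$ sum to $O(\varepsilon V)$ by (12).

Adding $r$ changes the sum by $O(\varepsilon V)$. Altogether,

$$\Lambda(\alpha(s+u))-\Lambda(\alpha s)\ge\Big(\frac{\alpha\tau}{8K}-O(\varepsilon^{1/8})\Big)V. \tag{16}$$

**Step 3: the actual scales.** The function $\psi'$ is Lipschitz with compact support. So $p\,\psi'(zp)$ is Lipschitz in both $p\in\mathbb R$ and $z\in[\alpha/2,2\alpha]$. On this interval,

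$$\frac{d}{dz}\Psi(zy)=\frac{\theta\gamma_1n}\mu+O\big((\varepsilon+|z-\alpha|)n\big),\qquad\Psi(\alpha y)=\kappa n+O(\varepsilon n). \tag{17}$$

Both $\Psi(zy)$ and $\Psi(z(y+u))$ are continuous and nondecreasing in $z>0$, and they differ by at most $zV$. Hence $z_0=1/D(y)$ and $z_1=1/D(y+u)$ are finite and satisfy

$$\Psi(z_0y)=\Psi(z_1(y+u))=\kappa n,\qquad|z_i-\alpha|=O(\sqrt\varepsilon),\qquad|z_1-z_0|=O(V/n).$$

The left side of (14) therefore equals

$$\big[\Lambda(z_1(y+u))-\Lambda(z_1y)\big]+\big[\Lambda(z_1y)-\Lambda(z_0y)\big].$$

By (5) and (17), the derivative of $\Lambda(zy)$ is $O(\sqrt\varepsilon n)$ between $z_0$ and $z_1$. So the second bracket is $O(\sqrt\varepsilon V)$.

In the first bracket, replacing $y$ by $s$ costs $O(\|w\|_1)$. Replacing $z_1$ by $\alpha$ then costs $O(\sqrt\varepsilon V)$, because $p\mapsto\phi(z_1p)-\phi(\alpha p)$ is $O(|z_1-\alpha|)$-Lipschitz. For small $\varepsilon$, (16) now gives (14). □

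### Proof of Proposition 1

The first assertion follows from the lower bound on the minimum in Theorem 1, since $M\to M_\infty$ on $\mathcal A$.

For the second, let $a_0,a\in\mathcal A$ and $g=a^{-1}*a_0\in\ell^1(\mathbb Z)$. Periodize $g$ on $\mathbb Z_n$. Given $T$, Cauchy–Schwarz bounds the mean of $\|g*s_0\|_1$ by $\gamma_1\sqrt{n|T|}\,(\|g\|_2+o(1))$. Its Gaussian Lipschitz constant is at most $\sqrt n\|g\|_1$. So, with probability tending to one,

$$\|g*s_0\|_1/\|s_0\|_1\le\theta^{-1/2}\|g\|_2+o(1).$$

The pair $a_0,a$ thus makes $N$ fail at density $\theta$ unless

$$N(a_0)\le\theta^{-1/2}\|a^{-1}*a_0\|_2\,N(a). \tag{18}$$

Suppose that $N$ does not fail along a sequence of densities tending to one. Then (18) holds with $\theta=1$ for all pairs. Factor the transfer function of $a\in\mathcal A$ as

$$\lambda X^d\prod_i(1-p_iX)\prod_j(1-p_j'/X),\qquad|p_i|,|p_j'|<1.$$

Multiplying all $p_i,p_j'$ by $r\in[0,1]$ gives a smooth path $a_{(r)}$ in $\mathcal A$ from $\lambda\delta_d$ to $a$. On the unit circle, $\xi=\hat a_{(r')}/\hat a_{(r)}-1$ is uniformly $O(|r'-r|)$. Both

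$$\log\|a_{(r)}^{-1}*a_{(r')}\|_2\qquad\text{and}\qquad\log\big(M_\infty(a_{(r')})/M_\infty(a_{(r)})\big)$$

equal the mean of $\operatorname{Re}\xi$, up to $O(|r'-r|^2)$.

Applying (18) in both directions, the increments of $\log(N/M_\infty)$ along the path are $O(|r'-r|^2)$. This function is therefore constant, and $N(a)=N(\delta_0)M_\infty(a)$. □

### Proof of Proposition 2

Put $L=\lceil8/\theta\rceil$ and $r=\lceil2\log_2L\rceil\ge7$. Suppose that (18) holds for all pairs of filters in $\mathcal A$ of length at most $rL$. The set $\mathcal A$ is dense among the filters supported on any given interval, as one sees by multiplying $a(t)$ by $\rho^t$ with $\rho$ near one. By continuity,

$$N(g*a)\le\theta^{-1/2}\|g\|_2N(a)$$

for all real $g,a$ whose lengths sum to at most $rL$. For complex filters put $N(a)=N(\operatorname{Re}a)+N(\operatorname{Im}a)$. The same inequality then holds with the constant $(2/\theta)^{1/2}$.

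Let $B_\omega$ be the $r$-fold convolution power of $e^{i\omega t}1_{0\le t<L}$. Iterating the inequality gives

$$N(B_\omega)\le(2L/\theta)^{r/2}N(\delta_0).$$

We have $B_\omega(t)=e^{i\omega t}B_0(t)$. The entries of $B_0$ sum to $L^r$ over at most $rL$ points, so $B_0(d)\ge L^r/(rL)$ for some $d$.

The mean of $\operatorname{Re}(e^{-i\omega d}B_\omega)$ over $\omega\in[0,2\pi]$ is $B_0(d)\delta_d$. Convexity and shift invariance of $N$ give $B_0(d)\le(2L/\theta)^{r/2}$. Hence

$$2^r\le(\theta L/2)^{r/2}\le rL.$$

This is impossible, since $2^{r/2}\ge L$ and $2^{r/2}>r$. □

### Proof of Proposition 3

Put $m=k/2$ and define $v$ by $\hat v(j)=1-|j|/m$ for $|j|<m$, and $\hat v(j)=0$ otherwise. This Fejér kernel is nonnegative, so $\|v\|_1=1$. By Parseval's identity,

$$\|v\|_2^2=\frac{2m^2+1}{3mn}\ge\frac k{3n}.$$

Let $X_j=e^{-2\pi ij/n}$ and $A(X)=\prod_{|j|<m}(X-X_j)$. Let $B$ be the polynomial of degree at most $k-2$ with $B(X_j)=\hat x(j)/\hat v(j)$ for $|j|<m$. Both polynomials are real, by conjugate symmetry.

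For small $\eta>0$, the coefficients of $A+\eta B$ form an invertible filter $a$ supported on $\{0,\dots,k-1\}$. Put $s=a^{-1}*x$. Then $\eta\hat s(j)=\hat v(j)$ for $|j|<m$, and $\eta\hat s(j)\to0$ at every other frequency. Thus $\eta s\to v$ as $\eta\to0$. □

## 6. REFERENCES

[1] A. Benichoux, E. Vincent, and R. Gribonval, "A fundamental pitfall in blind deconvolution with sparse and shift-invariant priors," in *ICASSP*, 2013.

[2] A. Levin, Y. Weiss, F. Durand, and W. Freeman, "Understanding and evaluating blind deconvolution algorithms," in *CVPR*, 2009.

[3] D. Krishnan, T. Tay, and R. Fergus, "Blind deconvolution using a normalized sparsity measure," in *CVPR*, 2011.

[4] D. Wipf and H. Zhang, "Revisiting Bayesian blind deconvolution," *J. Mach. Learn. Res.*, vol. 15, 2014.

[5] M. Jin, S. Roth, and P. Favaro, "Normalized blind deconvolution," in *ECCV*, 2018.

[6] Y. Zhang, H.-W. Kuo, and J. Wright, "Structured local optima in sparse blind deconvolution," arXiv:1806.00338.

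[7] H.-W. Kuo, Y. Zhang, Y. Lau, and J. Wright, "Geometry and symmetry in short-and-sparse deconvolution," arXiv:1901.00256.

[8] Q. Sun and D. Donoho, "Convex sparse blind deconvolution," arXiv:2106.07053.

[9] D. Donoho, "On minimum entropy deconvolution," in *Applied Time Series Analysis II*, Academic Press, 1981.

[10] Y. Li, K. Lee, and Y. Bresler, "Identifiability and stability in blind deconvolution under minimal assumptions," arXiv:1507.01308.

[11] M. Kech and F. Krahmer, "Optimal injectivity conditions for bilinear inverse problems with applications to identifiability of deconvolution problems," arXiv:1603.07316.

[12] S. Choudhary and U. Mitra, "Fundamental limits of blind deconvolution Part II: Sparsity-ambiguity trade-offs," arXiv:1503.03184.

[13] A. Bell and T. Sejnowski, "An information-maximization approach to blind separation and blind deconvolution," *Neural Comput.*, vol. 7, 1995.

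[14] M. Bronstein, A. Bronstein, M. Zibulevsky, and Y. Zeevi, "Blind deconvolution of images using optimal sparse representations," *IEEE Trans. Image Process.*, vol. 14, 2005.

[15] J. Hu and K. Huang, "Global identifiability of $\ell_1$-based dictionary learning via matrix volume optimization," in *NeurIPS*, 2023.

[16] K. Poe, U. K. R. Tadipatri, B. Haeffele, and R. Vidal, "BLISS: Global blind identification of linear systems with sparse inputs," arXiv:2604.00520.

[17] F. Hampel, E. Ronchetti, P. Rousseeuw, and W. Stahel, *Robust Statistics: The Approach Based on Influence Functions*. Wiley, 1986.

[18] T. W. Anderson, "The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities," *Proc. Amer. Math. Soc.*, vol. 6, 1955.

[19] M. Wainwright, *High-Dimensional Statistics*. Cambridge University Press, 2019.

[20] M. Rudelson and R. Vershynin, "Hanson–Wright inequality and sub-gaussian concentration," *Electron. Commun. Probab.*, vol. 18, 2013.

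[21] R. Pollack and M.-F. Roy, "On the number of cells defined by a set of polynomials," *C. R. Acad. Sci. Paris*, vol. 316, 1993.

[22] M. Rudelson and R. Vershynin, "On sparse reconstruction from Fourier and Gaussian measurements," *Comm. Pure Appl. Math.*, vol. 61, 2008.

[23] J. Bourgain, J. Lindenstrauss, and V. Milman, "Approximation of zonoids by zonotopes," *Acta Math.*, vol. 162, 1989.

[24] F. Dai and V. Temlyakov, "Universal sampling discretization," *Constr. Approx.*, vol. 58, 2023.
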